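# Dynamic Regret under Prescribed Forgetting via Masked Discounting, with Applications to Curved Losses and Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted follow-the-regularized-leader (FTRL) gives every past round a positive weight. We ask which of these weights can be forced to zero, and at what cost. For an arbitrary pattern of usable past rounds, we determine the minimax regret of unconstrained online convex optimization, exactly in high dimension and within a factor $\pi/2$ in every dimension. It is a relative of the Lovász theta function, and weighted FTRL attains it. When the usable lags form a set $S$, a masked discounted-to-dynamic reduction gives the minimax dynamic regret up to one logarithm. Sublinear regret is possible if and only if $S$ is a van der Corput set, and the same criterion governs the squared loss. For example, the perfect squares suffice as lags and the primes do not. The static regrets of any lag set and its complement multiply to $\Theta(T^{3/2})$. We also give applications to linear regression, logistic regression and momentum.

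## 1 Introduction

In online convex optimization, a learner picks $x_t\in\mathbb R^d$ in round $t\in[T]$, pays a convex loss $f_t(x_t)$, and obtains a subgradient $g_t$. In a changing environment it is judged by its dynamic regret, measured against the path length of the comparators:

$$
\text{D-Reg}_T(u_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|.
$$

To follow a moving comparator, FTRL reweights its history:

$$
x_t=\arg\min_{x}\Big\{\tfrac12\|x\|^2+\sum_{s<t}w_{t,s}\langle g_s,x\rangle\Big\}=-\sum_{s<t}w_{t,s}\,g_s. \tag{1}
$$

The usual choice is $w_{t,s}\propto\beta^{t-s}$. Ahn et al. (2024) connected it to dynamic regret through a discounted-to-dynamic (D2D) reduction. Xie et al. (2026) made the reduction modular and applied it to regression and to Adam's momentum.

Discounting lowers the weight of a round but never discards it. Suppose instead that certain weights must vanish, as happens with delays, retention windows and sparse attention masks. **Which past rounds does FTRL need, and what does it cost to lose the others?**

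Sharp answers are known for a fixed delay (Weinberger and Ordentlich, 2002) and for a sliding window (Schneider and Vodrahalli, 2024). For a general pattern, the best bound we know is $O(\sqrt{T+M})$, where $M$ is the number of forbidden weights (Hsieh et al., 2022). It is vacuous once a constant fraction of the weights is forbidden.

**Result I: Minimax Regret for Every Pattern.** The minimax static regret is given by a semidefinite program whose dual solution supplies the weights in (1) (Theorem 1). If round $t$ may use only the rounds $t-k$ with $k\in S$, the minimax dynamic regret for path length $P$ is

$$
\widetilde\Theta\Big(T\sqrt{\delta_S\big(T/(1+P)\big)}\Big),
$$

where $\delta_S$ is the van der Corput function from the theory of uniform distribution (Theorem 2). The lower bounds hold for nonlinear and randomized learners too. Forbidding a random half of the weights gives static regret $\Theta(T^{3/4})$. Forbidding only the lags $p-1$, with $p$ prime, already costs a power of $T$.

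**Result II: Curved Losses and Momentum.** For the squared loss, sublinear regret is possible exactly when $\delta_S(n)\to0$ (Theorem 3 and Proposition 2). For linear and logistic regression with lags given by the values of a polynomial, it is possible exactly when the polynomial has a root modulo every integer (Corollary 2). Momentum restricted to any van der Corput set finds stationary points of non-smooth non-convex objectives (Theorem 5).

**Techniques.** *(i)* A masked learner cannot compute the discounted gradient average on which D2D is built. We show that multiplying the weights $\beta^k$ by the coefficients of a nonnegative cosine polynomial still produces the negative term that the analysis needs. Chaining over dyadic discount factors then handles the path length. *(ii)* The squared loss requires a causal filter of gain close to one, while the definition of $\delta_S$ bounds only a real part, and only from below. We bridge this gap by a duality argument on complex measures (Lemma 3).

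**Organization.** Section 2 treats convex losses, Section 3 curved losses, and Section 4 momentum. Section 5 lists what remains open. Related work and all proofs are in the appendices.

## 2 Masked Discounted-to-Dynamic Reduction

### 2.1 Setup

A *mask* is a graph $\mathcal G$ on $[T]$, fixed before the losses are chosen. Round $s$ is *visible* from round $t$ if $s<t$ and the two are adjacent. A learner computes $x_t$ by a measurable rule from $t$, a random seed shared by all rounds, and the visible $g_s$. It carries no other state. Its decisions are bounded, by a constant of its own choice. Update (1) is such a learner when its weights, which may have either sign, are supported on the edges.

A *lag set* $S\subseteq\mathbb N=\{1,2,\dots\}$ defines the mask $\mathcal G_S$ in which $s,t$ are adjacent when $|t-s|\in S$.

In this section the losses are convex and 1-Lipschitz on $\mathbb R^d$. Let $\mathcal R(\mathcal G,P)$ be the minimax expected dynamic regret against comparators with $\|u_t\|\le1$ and $P_T\le P$.

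Sequences are extended by zero to $\mathbb Z$. We write $\|y\|_p$ for the $\ell_p$ norm of $(\|y_t\|)_t$, and $\langle y,y'\rangle=\sum_t\langle y_t,y'_t\rangle$. A trigonometric polynomial acts on sequences by convolution with its coefficients.

### 2.2 Static Regret of an Arbitrary Mask

Define

$$
L(\mathcal G)=\max\Big\{\Big\|\sum_{t=1}^Tv_t\Big\|:\ v_t\in\mathbb R^T,\ \|v_t\|=1,\ v_s\perp v_t\text{ for adjacent }s,t\Big\}.
$$

**Theorem 1.** *For every mask and every $d\ge1$,*

$$
\tfrac2\pi L(\mathcal G)\le\mathcal R(\mathcal G,0)\le L(\mathcal G).
$$

*Weighted FTRL achieves the upper bound. If $d\ge T$, then $\mathcal R(\mathcal G,0)=L(\mathcal G)$.*

The complete graph has $L=\sqrt T$. Expanding the square gives $L^2\le T+2M$ when $M$ edges are missing, which recovers the earlier general bound on $\mathbb R^d$.

With full memory, constrained learning reduces to unconstrained learning (Cutkosky and Orabona, 2018). Under a mask it does not, so the domain $\mathbb R^d$ is essential in Theorem 1.

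**Proposition 1.** *There are $c_0>0$ and masks with $L(\mathcal G)/T\to0$ on which every learner with decisions in $[-1,1]$ has worst-case static regret at least $c_0T$.*

### 2.3 Dynamic Regret of an Arbitrary Lag Set

**Definition 1.** Let $S_n=S\cap[1,n]$. A *witness* for $S_n$ is a polynomial $V(\theta)=\sum_kV_ke^{ik\theta}$ with real coefficients $V_k=V_{-k}$ supported on $\{0\}\cup\pm S_n$, such that $V\ge0$ and $V(0)=1$. Let $\delta_S(n)$ be the least constant coefficient $V_0$ of a witness. The set $S$ is a *van der Corput set* if $\delta_S(n)\to0$.

This agrees with the classical definition: a real sequence $(a_j)$ is equidistributed modulo one whenever $(a_{j+k}-a_j)_j$ is equidistributed for every $k\in S$ (see Montgomery, 1994, Chapter 2).

Let $L_S(m)$ denote $L(\mathcal G_S)$ on $m$ rounds.

**Lemma 1.** *Let $m\ge1$ and $n\ge0$ be integers, and let $V$ be a witness for $S_n$. Every sequence $y$ supported on $m$ consecutive rounds satisfies*

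$$
\sum_{s,t}V_{t-s}\langle y_s,y_t\rangle\ge\frac{\|\sum_ty_t\|^2}{m+n}. \tag{2}
$$

*Moreover,*

$$
m^2\,\delta_S(m-1)\le L_S(m)^2\le m(m+n)\,\delta_S(n). \tag{3}
$$

Write $(A_\beta g)_t=(1-\beta)\sum_{k\ge0}\beta^kg_{t-k}$ for the discounted average. The next lemma controls it by a quadratic form whose off-diagonal terms involve only visible pairs.

**Lemma 2 (Masked discounting).** *Let $V$ be a witness for $S_n$, with $n\in\mathbb N$, and let $\beta=1-1/n$. Every finitely supported sequence $g$ satisfies*

$$
\sum_{s,t}V_{t-s}\,\beta^{|t-s|}\langle g_s,g_t\rangle\ge\tfrac12\|A_\beta g\|_2^2 .
$$

Given $P\in[0,T-1]$, put $n=T/(1+P)$ and $J=\lfloor\log_2n\rfloor$. For $0\le j\le J$, let $V^{(j)}$ be an optimal witness for $S_{2^j}$. We run (1) with

$$
w_{t,t-k}=\sum_{j=0}^J\eta_jV^{(j)}_k\beta_j^k,\qquad \beta_j=1-2^{-j},\qquad \eta_j=\sqrt{\frac{8\cdot2^j}{n\,\delta_S(2^j)}}. \tag{4}
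$$

**Theorem 2.** *For every lag set $S$, every $d\ge1$ and every $P\in[0,T-1]$, with $n=T/(1+P)$,*

$$
\frac{T}{2\pi}\sqrt{\delta_S(n)}\ \le\ \mathcal R(\mathcal G_S,P)\ \le\ T\sum_{j=0}^J\sqrt{\frac{8\cdot 2^j\,\delta_S(2^j)}{n}}\ \le\ 4(1+\log_2n)\,T\sqrt{\delta_S(n)} .
$$

*FTRL with the weights (4) achieves the upper bound.*

The logarithm disappears when $\delta_S(m)\asymp m^{-a}$ with $a<1$, because the sum is then geometric.

For $S=\mathbb N$, the Fejér kernel gives $\delta_S(m)=1/(m+1)$, and we recover the known rate $\sqrt{T(1+P)}$ up to the logarithm. Xie et al. (2026, Appendix A) leave open whether D2D can reach that rate for general convex losses. On $\mathbb R^d$ and with $P$ known, the chained reduction comes within this logarithm.

### 2.4 Implications

**Corollary 1.** *For every lag set $S$,*

$$
2^{-1/2}\,T^{3/2}\le L_S(T)\,L_{\mathbb N\setminus S}(T)\le2^{1/2}\,T^{3/2}.
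$$

*The static regret is $o(T)$ if and only if $S$ is a van der Corput set. It is $O(\sqrt T)$ if and only if the set of forgotten lags is not one.*

Table 1 gives examples, which are verified in Appendix B.5.

**Table 1.** Minimax static regret. Here $p$ ranges over the primes and $c>0$ is an absolute constant.

| Visible rounds | Regret |
|---|---|
| Lags $D,\dots,W$, with $1\le D\le W<T$ | $\Theta(T\sqrt{D/W})$ |
| Prime lags, or powers of two | $\Theta(T)$ |
| Square lags | $o(T)$ |
| Lags $p-1$ | $O(T^{1-c})$ |
| All lags except the primes | $\Theta(\sqrt T)$ |
| All lags except the squares | $\omega(\sqrt T)$ |
| All lags except $p-1$ | $\Omega(T^{1/2+c})$ |
| Each pair kept independently with probability $1/2$ | $\Theta(T^{3/4})$ with high probability |

## 3 Curved Losses under Prescribed Forgetting

For curved losses, FTRL is run on the losses themselves. Accordingly, the learner now sees the data of the visible rounds in place of their gradients.

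### 3.1 Squared Loss

Let $f_t(x)=\|x-y_t\|^2$ with $\|y_t\|\le1$. This is linear regression with a constant feature. Up to scaling and an additive constant, it is also the surrogate $\langle g_t,\Delta\rangle+\frac\mu2\|\Delta\|^2$ behind the clip-free Adam of Xie et al. (2026).

For real weights $(h_k)_{k\in S_n}$ that sum to one, the weighted leader is

$$
x_t=\arg\min_x\sum_{k\in S_n}h_k\|x-y_{t-k}\|^2=\sum_{k\in S_n}h_ky_{t-k}. \tag{5}
$$

Put $H(\theta)=\sum_kh_ke^{ik\theta}$ and $\lambda_S(n)=\min_h\max_\theta|1-H(\theta)|$.

**Lemma 3.** *If $\delta_S(n)<1$, then $\lambda_S(n)\le1/\big(1-\sqrt{\delta_S(n)}\big)$.*

**Theorem 3.** *Let $n\in\mathbb N$ with $S_n\neq\emptyset$, and let $h$ attain $\lambda=\lambda_S(n)$. For all comparators with $\|u_t\|\le1$, update (5) satisfies*

$$
\text{D-Reg}_T(u_{1:T})\le(\lambda^2-1)\sum_{t=1}^Tf_t(u_t)+6\lambda^2n\,(P_T+2).
$$

*If $\delta_S(n)\le1/4$, this is at most $24\sqrt{\delta_S(n)}\,T+24n(P_T+2)$.*

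The bound has the same shape as the discounted bound $(1-\beta)T+P_T/(1-\beta)$. The converse needs only the constant feature $1$.

**Proposition 2.** *With labels $\pm1$ and a comparator in $[-1,1]$, every learner with lag set $S$ has worst-case static regret at least $\frac4{\pi^2}T\delta_S(T)$ for the squared loss, and at least $\frac3{2\pi^2}T\delta_S(T)$ for the logistic loss.*

Hence, for any budget $P=o(T)$, the squared loss admits dynamic regret $o(T)$ if and only if $S$ is a van der Corput set.

### 3.2 Linear and Logistic Regression

With arbitrary features we use a sufficient condition for the van der Corput property, due to Kamae and Mendès France (1978):

**(KMF)** For each $q\in\mathbb N$ there are finitely supported probability laws $\rho^{q,1},\rho^{q,2},\dots$ on $S\cap q\mathbb N$ such that $\sum_k\rho^{q,j}_ke^{2\pi ik\omega}\to0$ as $j\to\infty$, for every irrational $\omega$.

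**Theorem 4.** *Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\mathcal Y$ be a compact metric space. Let $f_t=f(\cdot,y_t)$, where $f:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous, and is convex and uniformly Lipschitz in its first argument. Suppose $S$ satisfies (KMF). Then for every $\epsilon>0$ there are a constant $C$ and a learner with lag set $S$ and decisions in $\mathcal X$ such that*

$$
\text{D-Reg}_T(u_{1:T})\le\epsilon T+C(1+P_T)
$$

*for all $T$, all outcomes and all comparators in $\mathcal X$.*

Taking $\mathcal Y$ to be a compact set of feature–label pairs covers both regression problems.

**Corollary 2.** *Let $Q$ be a nonconstant integer polynomial with positive leading coefficient, and let $S=Q(\mathbb N)\cap\mathbb N$. Consider linear or logistic regression in a fixed dimension, with features, labels and comparators bounded by one, and with $P=o(T)$. Dynamic regret $o(T)$ is achievable if and only if $Q$ has a root modulo every positive integer.*

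Thus the lags $m^2$ and $m^2-1$ suffice, while the lags $m^2+1$ do not.

## 4 Momentum with Prescribed Lags

We use the setting of Xie et al. (2026, Section 4.1). The objective $F$ is differentiable and $G$-Lipschitz, and $F(x_0)-\inf F\le F^*$. Stochastic gradients are unbiased and have norm at most $G$. Stationarity is measured by

$$
\|\nabla F(x)\|_c=\inf_{\mathbb Ey=x}\Big\{\|\mathbb E\nabla F(y)\|+c\,\mathbb E\|y-x\|^2\Big\}.
$$

Let $h$ attain $\lambda_S(n)$. We run momentum without a second-moment denominator:

$$
x_t=x_{t-1}-\eta\,s_t\sum_{k\in S_n}h_kg_{t-k}, \tag{6}
$$

where the $s_t$ are independent $\mathrm{Exp}(1)$ variables and $g_t$ is a stochastic gradient at $x_t$.

**Theorem 5.** *Let $0<\epsilon\le G$. Choose an integer $n\ge G^2/\epsilon^2$ with $\lambda_S(n)^2\le1+\epsilon^2/G^2$, and set*

$$
r=\lceil\log_2(2G/\epsilon)\rceil,\qquad K=20nr,\qquad\eta=\frac1{K\sqrt{c\epsilon}},\qquad T\ge K\max\big\{2,\ F^*\sqrt c\,\epsilon^{-3/2}\big\}.
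$$

*Let $\rho$ be the $r$-fold convolution of the uniform law on $\{0,\dots,20n-1\}$. Draw $t$ uniformly from $\{K,\dots,T\}$ and return $\bar x=\sum_k\rho_kx_{t-k}$. Then $\mathbb E\|\nabla F(\bar x)\|_c\le18\epsilon$.*

By Lemma 3, such an $n$ exists for every van der Corput set. For $S=\mathbb N$, it is known that $\lambda_S(n)=1+O(1/n)$ (Lachance et al., 1979). The theorem then gives the leading term $G^2F^*c^{1/2}\epsilon^{-7/2}$ of Xie et al. (2026), up to a logarithm.

## 5 Conclusion

For unconstrained convex losses, the cost of prescribed forgetting is a semidefinite parameter of the mask, and weighted FTRL pays no more than this cost. Van der Corput sets are exactly the lag sets that permit learning, both there and for the squared loss.

Several questions remain open. The weights (4) need to know $P$, and they may lose a logarithm. For the squared loss, our bounds on the average regret scale as $\delta_S$ from below and $\sqrt{\delta_S}$ from above. Theorem 4 gives no rate, and we have not characterized all lag sets for regression with features. We prove no converse to Theorem 5.

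## A Related Work

**Discounting and Dynamic Regret.** Ahn et al. (2024), Jacobsen and Cutkosky (2024) and Xie et al. (2026) analyze geometric weights on the whole history. Yang et al. (2026) allow general nonincreasing discounts in the benchmark, for a learner with unrestricted memory. With full memory, the rate $\sqrt{T(1+P)}$ is minimax (Zhang et al., 2018). Our chaining borrows the addition of unconstrained learners from Cutkosky (2019), and the multiscale decomposition of the comparator from Zhang et al. (2023).

**Restricted Access to the Past.** The work on delays and windows cited in Section 1 allows constrained domains, which Theorems 1 and 2 do not. Foster and Hart (2018) construct regression algorithms with finite recall. The averaging over windows in Lemma 2 resembles the averaged restarts of Schneider and Vodrahalli (2024). Our high-dimensional adversary extends the orthogonal adversary of Abernethy et al. (2008), and its one-dimensional version uses standard Gaussian sign rounding.

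**Theta Functions and van der Corput Sets.** The quantity $L(\mathcal G)$ comes from the orthonormal representations of Lovász (1979); see Balla et al. (2020). The product inequality in Corollary 1 is an interval version of Lovász's identity $\vartheta(\mathcal G)\vartheta(\overline{\mathcal G})=T$ for vertex-transitive graphs. Matolcsi and Ruzsa (2014) give its Fourier form. The spectral step in Theorem 4 is the classical argument behind (KMF). We are not aware of an earlier link between these quantities and regret under a mask, or of an earlier statement of Lemma 3.

## B Omitted Details for Section 2

### B.1 Proof of Theorem 1

In terms of Gram matrices, $L^2$ is the maximum of $\sum_{s,t}X_{st}$ over matrices $X\succeq0$ with unit diagonal and zeros on the edges. The identity matrix is strictly feasible, so semidefinite duality gives

$$
L^2=\min\big\{\operatorname{tr}B:\ B\succeq\mathbf 1\mathbf 1^\top,\ B_{st}=0\text{ for distinct nonadjacent }s,t\big\}. \tag{7}
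$$

**Upper Bound.** Take an optimal $B$ and set $w_{t,s}=B_{ts}/L$. Write $\Sigma=\sum_tg_t$. Then

$$
\sum_t\langle g_t,x_t\rangle=\frac1{2L}\Big(\sum_tB_{tt}\|g_t\|^2-\sum_{s,t}B_{st}\langle g_s,g_t\rangle\Big)\le\frac L2-\frac{\|\Sigma\|^2}{2L}.
$$

For $\|u\|\le1$ we have $-\langle\Sigma,u\rangle\le\|\Sigma\|^2/(2L)+L/2$. By convexity, the regret is at most the sum of these two bounds, which is $L$.

**Lower Bound for $d\ge T$.** Take optimal vectors $v_t\in\mathbb R^d$ and a Haar-random orthogonal matrix $O$. Use linear losses with $g_t=Ov_t$. Reflection in $v_t^\perp$ negates $v_t$ and fixes every visible $v_s$. Composing $O$ with this reflection preserves its law, so $\mathbb E\langle g_t,x_t\rangle=0$. The best unit comparator has total loss $-L$.

**Lower Bound for All $d$.** Put $v=\sum_tv_t/L$. Each $\langle v_t,v\rangle$ is nonnegative, since otherwise negating $v_t$ would lengthen the sum. Let $\xi$ be a standard Gaussian vector and set $y_t=\operatorname{sign}\langle\xi,v_t\rangle$. By orthogonality, $y_t$ is a fair sign independent of the whole collection of visible $y_s$. The Gaussian arcsine identity gives

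$$
\mathbb E\Big|\sum_ty_t\Big|\ge\mathbb E\Big[\operatorname{sign}\langle\xi,v\rangle\sum_ty_t\Big]=\frac2\pi\sum_t\arcsin\langle v_t,v\rangle\ge\frac2\pi L. \tag{8}
$$

Use $g_t=y_te_1$. The learner's expected loss is zero, and the best comparator has loss $-|\sum_ty_t|$. ∎

### B.2 Proof of Proposition 1

**The Mask.** Index the rounds, in any order, by the matrices in $\mathbb F_2^{n\times n}$. Draw $m=n^3$ independent uniform pairs $(a_i,b_i)\in\mathbb F_2^n\times\mathbb F_2^n$. With probability tending to one, the $a_i$ are distinct and nonzero, and so are the $b_i$. Join $s$ and $t$ when $s-t=a_ib_i^\top$ for some $i$, and let $A$ be the adjacency matrix.

The eigenvalues of $A/m$ are $\frac1m\sum_i(-1)^{a_i^\top Nb_i}$ for $N\in\mathbb F_2^{n\times n}$. Each has mean $2^{-\operatorname{rank}N}\ge0$. By Hoeffding's inequality, all of them are at least $-2/\sqrt n$, except with probability $2^{n^2}e^{-2n^2}$.

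Fix an outcome with these properties. Then $B=T(A/m+2I/\sqrt n)$ is feasible in (7), so $L^2\le2T^2/\sqrt n$.

**Independent Losses.** Suppose a learner in $[-1,1]$ has expected regret at most $\varrho T$ on every sequence of linear losses. Let $\phi(p)$ be its expected decision, averaged over rounds, when the $g_t$ are independent signs of mean $p$. Then $p\phi(p)+|p|\le\varrho$. Since $|\phi|\le1$,

$$
|\phi(p)+\operatorname{sign}p|\le\min\{2,\varrho/|p|\}\qquad(p\ne0). \tag{9}
$$

**Correlated Losses.** Let $(Z_t)$ be centered Gaussian with covariance $2^{-\operatorname{rank}(s-t)}=\mathbb E_{a,b}(-1)^{a^\top(s-t)b}$, which is positive semidefinite. Two neighbors of $t$ differ by a matrix of rank two. Given $Z_t$, the values at the neighbors are therefore independent $N(Z_t/2,3/4)$ variables.

Given $Z$, draw independent signs $g_t$ of mean $\psi(Z_t)$, where

$$
\psi(z)=\tfrac12\big(2^{-1/2}e^{-3/8}+\cos z\big).
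$$

Given $Z_t$ alone, the neighboring signs are independent of each other and of $g_t$. Their common mean is $\bar\psi(Z_t)$, where

$$
\bar\psi(z)=\tfrac12e^{-3/8}\big(2^{-1/2}+\cos(z/2)\big).
$$

Compare with $u=-1$ and apply (9). For a standard Gaussian $\zeta$,

$$
\varrho\ge\mathbb E\big[\psi(\zeta)\big(1+\phi(\bar\psi(\zeta))\big)\big]\ge2\,\mathbb E\big[\psi(\zeta)\mathbf 1\{\bar\psi(\zeta)<0\}\big]-\mathbb E\min\{2,\varrho/|\bar\psi(\zeta)|\}.
$$

If $\bar\psi(z)<0$, then $\cos z=2\cos^2(z/2)-1>0$. So the first term on the right is a positive absolute constant. The second term does not depend on $n$ and tends to zero with $\varrho$. Hence $\varrho\ge c_0$ for an absolute $c_0>0$. ∎

### B.3 Proofs of Lemmas 1 and 2

**Lemma 1.** By the Fejér–Riesz theorem, $V=|Q|^2$ for a polynomial $Q$ with frequencies in $\{0,\dots,n\}$ and $|Q(0)|=1$. The left side of (2) equals $\|Q*y\|_2^2$. The sequence $Q*y$ has at most $m+n$ nonzero terms, and its sum has norm $\|\sum_ty_t\|$. Cauchy–Schwarz gives (2).

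By (2), the matrix $B_{st}=(m+n)V_{t-s}$ is feasible in (7) on $m$ rounds. With an optimal $V$, this gives the upper bound in (3).

Conversely, let $B$ be optimal in (7) and put $U(\theta)=\sum_{s,t}B_{st}e^{i(t-s)\theta}$. Then $U\ge0$, $U(0)\ge m^2$ and $U_0=L_S(m)^2$. So $U/U(0)$ is a witness for $S_{m-1}$, which gives the lower bound. ∎

Since $\delta_S$ is nonincreasing, (3) implies

$$
m\,\delta_S(m)\le(m+n)\,\delta_S(n). \tag{10}
$$

**Lemma 2.** Let $M$ have the law $\Pr(M=m)=(1-\beta)\beta^{m-1}$ on $\mathbb N$. Then $\mathbb EM=n$ and $\mathbb E(M-k)_+=n\beta^k$. Put $G_{t,m}=g_{t-m+1}+\dots+g_t$, so that $\mathbb EG_{t,M}=n(A_\beta g)_t$.

Exactly $(m-|s-s'|)_+$ windows of length $m$ contain both $s$ and $s'$. Apply (2) to each window, and then Cauchy–Schwarz:

$$
n\sum_{s,s'}V_{s-s'}\beta^{|s-s'|}\langle g_s,g_{s'}\rangle\ \ge\ \sum_{t\in\mathbb Z}\mathbb E\frac{\|G_{t,M}\|^2}{M+n}\ \ge\ \sum_{t\in\mathbb Z}\frac{\|\mathbb EG_{t,M}\|^2}{2n}=\frac n2\|A_\beta g\|_2^2.\qquad∎
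$$

### B.4 Proof of Theorem 2

Write $A_j=A_{\beta_j}$ and $\delta_j=\delta_S(2^j)$. Let $(\partial y)_t=y_t-y_{t-1}$.

**The Learner's Loss.** Symmetrizing as in B.1 and applying Lemma 2 at each scale gives

$$
\langle g,x\rangle\le\sum_{j=0}^J\Big(\frac{\eta_j\delta_jT}2-\frac{\eta_j}4\|A_jg\|_2^2\Big). \tag{11}
$$

**Chaining the D2D Identity.** For linear losses, the one-step identity behind D2D reads $A_j^{-1}=I+(2^j-1)\partial$. Hence $A_0=I$ and $A_j-A_{j+1}=2^j\partial A_{j+1}A_j$. Telescoping yields

$$
\langle g,u\rangle=\sum_{j=0}^J\langle A_jg,r^{(j)}\rangle,\qquad r^{(J)}=u,\qquad r^{(j)}=2^j(\partial A_{j+1})^*u\quad(j<J).
$$

For $j<J$ we have $\|r^{(j)}\|_1\le2^j(P+2)$, because $A_{j+1}^*$ is an averaging operator. The identity

$$
2^j\partial A_{j+1}=\frac{2^j}{2^{j+1}-1}(I-A_{j+1})
$$

gives $\|r^{(j)}\|_\infty\le2$. Therefore $\|r^{(j)}\|_2^2\le b_j:=4T2^j/n$. This also holds for $j=J$, since $\|u\|_2^2\le T$ and $2^J>n/2$.

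**Combining the Bounds.** Young's inequality gives

$$
-\langle A_jg,r^{(j)}\rangle\le\frac{\eta_j}4\|A_jg\|_2^2+\frac{b_j}{\eta_j}.
$$

Adding (11) and using convexity,

$$
\text{D-Reg}_T\le\sum_{j=0}^J\Big(\frac{\eta_j\delta_jT}2+\frac{b_j}{\eta_j}\Big)=T\sum_{j=0}^J\sqrt{\frac{8\cdot2^j\delta_j}n}.
$$

By (10), $2^j\delta_j\le2n\,\delta_S(n)$. This proves both upper bounds.

**Lower Bound.** Split $[T]$ into $K=\lfloor P\rfloor+1$ intervals, each of length at most $\lceil T/K\rceil$. Each length $m$ satisfies $m-1\le2n$. On each interval, run an independent copy of the sign process of B.1. The learner's expected loss is still zero.

On each interval choose the better of the comparators $\pm e_1/2$. The path length is at most $K-1\le P$. By (8) and (3), the expected regret is at least $\frac T\pi\sqrt{\delta_S(2n)}$. Finally $\lfloor2n\rfloor\le3\lfloor n\rfloor$, so (10) gives $\delta_S(2n)\ge\delta_S(n)/4$. ∎

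### B.5 Proof of Corollary 1 and Table 1

Write $\bar S=\mathbb N\setminus S$ and $\delta=\delta_S(T-1)$. By (3),

$$
T^2\delta\le L_S(T)^2\le2T^2\delta. \tag{12}
$$

For an optimal witness $V$, the matrix $(V_{t-s}/\delta)$ is a feasible Gram matrix for $\bar S$. By (2), its entries sum to at least $T/(2\delta)$. With (12), this gives $L_S^2L_{\bar S}^2\ge T^3/2$.

For an optimal Gram matrix $X$ for $S$, the polynomial $L_S^{-2}\sum_{s,t}X_{st}e^{i(t-s)\theta}$ is a witness for $\bar S_{T-1}$ with constant coefficient $T/L_S^2$. Applying (12) to $\bar S$ gives $L_{\bar S}^2\le2T^3/L_S^2$.

The two characterizations follow from these bounds, (12) and Theorem 1. ∎

**Delay and Window.** The Fejér kernel on the multiples of $D$ gives $\delta_S(W)\le D/W$. Conversely, split $W$ rounds into blocks of $D$ consecutive rounds and a remainder. Give each block one unit vector, with different blocks orthogonal. Then $L_S(W)^2\ge WD/2$, so (3) gives $\delta_S(W)\ge D/(4W)$.

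**Arithmetic Sets.** If $S$ contains no multiple of $q$, averaging a witness over the points $2\pi j/q$ gives

$$
\delta_S(n)\ge1/q\quad\text{for all }n. \tag{13}
$$

Take $q=4$ for the primes and $q=3$ for the powers of two. The squares form a van der Corput set (Kamae and Mendès France, 1978). For $S=\{p-1\}$, Green (2024) proves $\delta_S(n)=O(n^{-c'})$ for some $c'>0$. The rows for the complements follow from Corollary 1.

**Random Mask.** With high probability, the adjacency matrix satisfies $\|2A-\mathbf 1\mathbf 1^\top\|_{\rm op}\le C\sqrt T$ (Füredi and Komlós, 1981). Then $2A+C\sqrt T\,I$ is feasible in (7), so $L^2\le CT^{3/2}$. The adjacency matrix $\bar A$ of the complement satisfies $\bar A\succeq-(C+1)\sqrt T\,I$. So $I+\bar A/((C+1)\sqrt T)$ is a feasible Gram matrix, and its entries sum to $\Omega(T^{3/2})$.

## C Omitted Details for Section 3

### C.1 Proof of Lemma 3

Since $\delta_S(n)<1$, the set $S_n$ is nonempty. Write $\lambda=\lambda_S(n)$ and assume $\lambda>1$, as otherwise there is nothing to prove. For a measure on the circle $\mathbb T$, put $\hat\mu(k)=\int e^{ik\theta}d\mu$. Let $\varepsilon_0$ be the unit mass at $0$. We will build a positive measure with a large atom at $0$ whose Fourier coefficients vanish on $\pm S_n$.

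**Duality.** Allowing complex $h_k$ does not change $\lambda$, because $H(\theta)$ can be averaged with $\overline{H(-\theta)}$. Fix $k_0\in S_n$. Then $\lambda$ is the distance in $C(\mathbb T)$ from $1-e^{ik_0\theta}$ to the span of $\{e^{ik\theta}-e^{ik_0\theta}:k\in S_n\}$. By Hahn–Banach, there are a complex measure $\mu$ of total variation at most one and a number $a$ with

$$
\hat\mu(k)=-a\quad(k\in S_n),\qquad\hat\mu(0)=\lambda-a .
$$

Averaging $\mu$ with the measure $E\mapsto\overline{\mu(-E)}$ replaces $\hat\mu$ by its real part. So we may take $a$ to be real.

**Confining the Phase.** Write $\mu=\alpha+i\gamma$ with real measures $\alpha,\gamma$. Put $\sigma=|\mu|$ and $\kappa=\sigma-\alpha\ge0$. Then

$$
0\le\kappa(\mathbb T)\le1-(\lambda-a)=a-(\lambda-1).
$$

In particular $a>0$, and $\nu=\sum_{j\ge0}(\kappa/a)^{*j}$ is a positive measure of mass at most $a/(\lambda-1)$. It satisfies $(a\varepsilon_0-\kappa)*\nu=a\varepsilon_0$. Since $\mu+\kappa=\sigma+i\gamma$,

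$$
\tau:=(a\varepsilon_0+\mu)*\nu=a\varepsilon_0+\sigma'+i\gamma',\qquad\text{where }\sigma'=\sigma*\nu,\quad\gamma'=\gamma*\nu .
$$

We have $|\gamma'|\le\sigma'$. Also $\hat\tau=0$ on $S_n$, and $\tau(\mathbb T)=\lambda\nu(\mathbb T)$.

**Removing the Phase.** Convolve $\tau$ with its complex conjugate:

$$
\Theta:=\tau*(a\varepsilon_0+\sigma'-i\gamma')=a^2\varepsilon_0+2a\sigma'+\sigma'*\sigma'+\gamma'*\gamma' .
$$

Since $|\gamma'*\gamma'|\le\sigma'*\sigma'$, we get $\Theta\ge a^2\varepsilon_0$. The coefficients $\hat\Theta$ vanish on $S_n$, and hence on $-S_n$ because $\Theta$ is real. Its mass is $\lambda^2\nu(\mathbb T)^2$.

Integrating an optimal witness $V$ against $\Theta$ gives

$$
a^2\le\int V\,d\Theta=\delta_S(n)\,\Theta(\mathbb T)\le\delta_S(n)\frac{\lambda^2a^2}{(\lambda-1)^2}.
$$

Thus $1-1/\lambda\le\sqrt{\delta_S(n)}$. ∎

### C.2 Proof of Theorem 3

Put $R=1-H$, so that $y_t-x_t=(R*y)_t$ on $[T]$. Then

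$$
\sum_tf_t(x_t)\le\|R*y\|_2^2=\|R*(y-u)\|_2^2+\big\langle2y-u,\ |R|^2*u\big\rangle .
$$

By Plancherel, the first term is at most $\lambda^2\sum_tf_t(u_t)$.

For the second term, $R(0)=0$ lets us write $|R|^2=(1-e^{i\theta})D(\theta)$, where $D$ has at most $2n$ nonzero coefficients. Bernstein's inequality gives $|R(\theta)|\le\lambda\min\{1,n|\theta|\}$. Also $|1-e^{i\theta}|\ge2|\theta|/\pi$ on $[-\pi,\pi]$. Hence

$$
\sum_k|D_k|^2\le\frac1{2\pi}\cdot\frac{\pi^2\lambda^4}4\int_{\mathbb R}\min\{n^2,\theta^{-2}\}\,d\theta=\frac{\pi\lambda^4n}2,
$$

and so $\sum_k|D_k|\le\sqrt\pi\,\lambda^2n$. Now $|R|^2*u=D*\partial u$, $\|\partial u\|_1\le P_T+2$ and $\|2y-u\|_\infty\le3$. The second term is therefore at most $6\lambda^2n(P_T+2)$.

If $\delta_S(n)\le1/4$, Lemma 3 gives $\lambda\le2$ and $\lambda^2-1\le6\sqrt{\delta_S(n)}$. Together with $f_t(u_t)\le4$, this proves the last claim. ∎

### C.3 Proof of Proposition 2

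Use the signs $y_t$ of B.1 as labels, and their mean $\bar y$ as the comparator. By (8), (12) and Jensen's inequality, $\mathbb E\bar y^2\ge\frac4{\pi^2}\delta_S(T)$.

Each label is a fair sign independent of the prediction. The learner's expected loss per round is thus at least $1$ for the squared loss, and at least $\ln2$ for the logistic loss.

The comparator's average squared loss is $1-\bar y^2$. Since $\ln(1+e^{-z})\le\ln2-z/2+z^2/8$, its average logistic loss is at most $\ln2-\frac38\bar y^2$. ∎

### C.4 Proofs of Theorem 4 and Corollary 2

Let the shift act on the first factor of $\mathcal Y^{\mathbb Z}\times\mathcal X$, whose points we write as $(Y,U)$. Let $\mathcal M$ be the weakly compact convex set of invariant probability measures. Let $\Phi$ be the convex set of continuous $\mathcal X$-valued functions of finitely many coordinates $Y_{-k}$ with $k\in S$. Define

$$
\Gamma(\phi,\mu)=\mathbb E_\mu\big[f(\phi(Y),Y_0)-f(U,Y_0)\big].
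$$

**A Known Stationary Process.** Fix $\mu\in\mathcal M$. Let $\mathcal K$ be the σ-algebra generated by the events that are invariant under some positive power of the shift. Conditional expectation given $\mathcal K$ is the spectral projection onto the rational frequencies.

For $x\in\mathcal X$, put $\bar f(x)=\mathbb E[f(x,Y_0)\mid\mathcal K]$, and let $\sigma$ be the spectral measure of $f(x,Y_0)$ on $\mathbb R/\mathbb Z$. Then

$$
\mathbb E\Big|\sum_k\rho_k^{q,j}f(x,Y_{-k})-\bar f(x)\Big|^2=\int\Big|\sum_k\rho^{q,j}_ke^{-2\pi ik\omega}-\mathbf 1_{\mathbb Q}(\omega)\Big|^2d\sigma(\omega).
$$

By (KMF) and dominated convergence, the upper limit in $j$ is at most $4\sigma(\mathbb Q\setminus q^{-1}\mathbb Z)$. This tends to zero as $q$ runs through the factorials. So $\bar f(x)$ is almost surely a function of $(Y_{-k})_{k\in S}$.

Let $X^*$ minimize $\bar f$ over a finite net of $\mathcal X$, with a fixed rule for ties. It is $\mathcal K$-measurable, and it is a function of the visible coordinates. The comparator $U$ is invariant, so its rounding $U'$ to the net is also $\mathcal K$-measurable. Hence

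$$
\mathbb Ef(X^*,Y_0)=\mathbb E\bar f(X^*)\le\mathbb E\bar f(U')=\mathbb Ef(U',Y_0).
$$

Approximate $X^*$ in $L^1(\mu)$ by continuous functions of finitely many visible coordinates, and project them onto $\mathcal X$. Refining the net gives $\inf_\phi\Gamma(\phi,\mu)\le0$.

**All Stationary Processes.** The function $\Gamma$ is convex in $\phi$, and it is affine and continuous on the compact set $\mathcal M$. Fan's (1953) minimax theorem therefore gives $\inf_\phi\max_\mu\Gamma=\max_\mu\inf_\phi\Gamma\le0$. Fix $\phi$ with $\max_\mu\Gamma(\phi,\mu)<\epsilon$.

**Individual Sequences.** There is an $m$ such that $\phi$ has regret at most $\epsilon m$ on any $m$ consecutive rounds of any sequence, against any fixed comparator. Otherwise, take a violating segment for each $m$. A weak limit point of their empirical measures is invariant and has $\Gamma\ge\epsilon$, a contradiction.

Run $\phi$, filling the rounds $s\le0$ with a fixed outcome. Split $[T]$ into blocks of length $m$, and freeze the comparator at the start of each block. The complete blocks contribute at most $\epsilon T$, and the remainder contributes $O(m)$. By Lipschitz continuity, freezing costs $O(mP_T)$. This proves Theorem 4. ∎

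**Corollary 2.** If $Q$ has no root modulo $q$, then (13) and Proposition 2 give linear regret. Otherwise, for each $q$ choose a root $r$ modulo $q$. For large $j$, the numbers $Q(r+qj)$ lie in $S\cap q\mathbb N$. By Weyl's theorem, $\omega Q(r+qj)$ is equidistributed modulo one for every irrational $\omega$. So (KMF) holds. Apply Theorem 4, letting $\epsilon\to0$ sufficiently slowly with $T$. ∎

## D Omitted Details for Section 4

### D.1 Proof of Theorem 5

**Energy of the Momentum.** Put $p=H*g$. Plancherel gives $\|g-p\|_2^2\le\lambda_S(n)^2\|g\|_2^2$, and therefore

$$
\|p\|_2^2\le2\langle g,p\rangle+\epsilon^2T .
$$

Exponential scaling gives $\mathbb E[F(x_t)-F(x_{t-1})]=-\eta\,\mathbb E\langle g_t,p_t\rangle$ (Zhang and Cutkosky, 2024, Lemma 3.1). Summing over $t$, we get $\mathbb E\langle g,p\rangle\le F^*/\eta\le\epsilon^2T$. Hence $\mathbb E\|p\|_2^2\le3\epsilon^2T$.

**Averaged Gradient.** Let $\hat\rho(\theta)=\sum_k\rho_ke^{ik\theta}$. For $|\theta|\le1/(3n)$, Bernstein's inequality gives $|1-H(\theta)|\le\sqrt2/3$, so $|H(\theta)|\ge1/2$. For $1/(3n)\le|\theta|\le\pi$,

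$$
|\hat\rho(\theta)|\le\Big(\frac{\pi}{20n|\theta|}\Big)^r\le2^{-r}\le\frac\epsilon G .
$$

Thus $|\hat\rho|^2\le4|H|^2+\epsilon^2/G^2$ everywhere, and $\mathbb E\|\rho*g\|_2^2\le13\epsilon^2T$.

The output index $t$ is uniform on at least $T/2$ values, and $t-k\ge1$ on the support of $\rho$. The gradient noise is a martingale difference sequence, and $\sum_k\rho_k^2\le1/(20n)$. So

$$
\mathbb E\Big\|\sum_k\rho_k\nabla F(x_{t-k})\Big\|\le\sqrt{26}\,\epsilon+\frac G{\sqrt{20n}}\le6\epsilon .
$$

**Spread of the Iterates.** By (6) and Cauchy–Schwarz,

$$
\sum_k\rho_k\|x_{t-k}-\bar x\|^2\le\sum_k\rho_k\|x_{t-k}-x_t\|^2\le K\eta^2\sum_{j=t-K+1}^ts_j^2\|p_j\|^2 .
$$

Each $s_j$ is independent of $p_j$, and $\mathbb Es_j^2=2$. Each $j$ lies in at most $K$ windows. The expectation of the right side is therefore at most

$$
2K\eta^2\cdot\frac{2K}T\cdot3\epsilon^2T=\frac{12\epsilon}c .
$$

In the definition of $\|\nabla F(\bar x)\|_c$, take $y=x_{t-k}$ with probability $\rho_k$. This gives $\mathbb E\|\nabla F(\bar x)\|_c\le6\epsilon+12\epsilon=18\epsilon$. ∎
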